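\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\greedy}{\mathtt{Greedy}}
\newcommand{\opm}{\mathtt{OPM}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\realset}{\mathbb{R}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\E}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\I}[1]{\mathbf{1}\!\left\{#1\right\}}
\newcommand{\set}[1]{\left\{#1\right\}}

\title{Rounding Optimism: A Short Analysis of Polymatroid Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A maximum-weight basis of a polymatroid can be learned from semi-bandit feedback by running the greedy method on upper confidence bounds. Kveton, Wen, Ashkan, and Valko bounded the regret of this algorithm by constructing a fractional exchange between the chosen and optimal bases, and then analyzing every exchanged pair of items. We give a shorter proof that needs neither. We round the upper confidence bounds down to the expected weights of the optimal items. Rounding preserves order, so the chosen basis remains a maximizer, and it erases every overestimate that is smaller than the gap. What is left is a sum of confidence widths. We obtain both of their bounds, gap-dependent and gap-free, for the same algorithm, under the same assumptions, and with equal or smaller constants.
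\end{abstract}


\section{Introduction}
\label{sec:introduction}

Spanning trees and maximum flows from multiple sources are two examples of the bases of a \emph{polymatroid}, and a basis of maximum weight can be found greedily \citep{edmonds70}. \citet{kveton14polymatroid} asked how to learn such a basis when the weights are random and their means are unknown. Their algorithm, \emph{Optimistic Polymatroid Maximization} ($\opm$), applies the greedy method to \emph{upper confidence bounds} (UCBs). Their main theorem says that its regret in $n$ episodes is $O(L (1 / \Delta) \log n)$, where $L$ is the number of items and $\Delta$ is a gap between expected weights. The rank $K$ of the polymatroid is absent from this bound, while a corresponding factor is unavoidable in general combinatorial semi-bandits \citep{kveton15tight}. They also prove a gap-free bound of $O(\sqrt{K L n \log n})$.

Our contribution is a simpler proof of these results, in two steps. First, we bound the regret in one episode by rounding the UCBs (Lemma~\ref{lem:rounding}). This is the new step, and it takes a few lines. It replaces the intermediate bases and exchange fractions of the original analysis, and it splits the regret over single items instead of pairs.

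Second, we add up the confidence widths of each item, which amounts to integrating $1 / \sqrt{s}$. This yields the gap-dependent bound with the original leading constant (Theorem~\ref{thm:gap-dependent}) and the gap-free bound with a smaller one (Theorem~\ref{thm:gap-free}). In both, the additive term is at most $3 L$, whereas the original terms can be quadratic in $L$. Two standard facts, the correctness of the greedy method and the validity of the UCBs, are proved in the Appendix. The only result that we quote is Hoeffding's inequality.

Throughout, $\bx(X)$ stands for $\sum_{e \in X} \bx(e)$, $z^+$ stands for $\max \set{z, 0}$, and logarithms are natural.


\section{Polymatroids}
\label{sec:polymatroids}

Let $E = \set{1, \dots, L}$ be a set of items. A polymatroid $M = (E, f)$ is given by a non-decreasing set function $f$ with $f(\emptyset) = 0$ that is \emph{submodular}, $f(X \cup Y) + f(X \cap Y) \leq f(X) + f(Y)$ for all $X, Y \subseteq E$. Its \emph{rank} is $K = f(E)$. A \emph{basis} is a vector $\bx \geq 0$ such that $\bx(E) = K$ and $\bx(X) \leq f(X)$ for all $X \subseteq E$. Like \citet{kveton14polymatroid}, we scale $f$ so that $f(\set{e}) \leq 1$ for all $e$. Hence every basis lies in $[0, 1]^L$.

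Given $U \in \realset^L$, the greedy method sorts the items so that $U(e_1) \geq \ldots \geq U(e_L)$ and returns the vector $\bx = \greedy(M, U)$ with entries:
\begin{align}
  \bx(e_i) = f(A_i) - f(A_{i - 1}), \qquad A_i = \set{e_1, \dots, e_i}.
  \label{eq:greedy}
\end{align}
This vector is a maximum-weight basis \citep{edmonds70}. Since it is computed from the ordering alone, it has maximum weight for \emph{every} weight vector that is sorted by that ordering:
\begin{align}
  V(e_1) \geq \ldots \geq V(e_L) \quad \Longrightarrow \quad
  \langle V, \bx\rangle \geq \langle V, \by\rangle \ \text{ for all bases } \by.
  \label{eq:order}
\end{align}
The textbook proof is recalled in Lemma~\ref{lem:greedy} in the Appendix.


\section{Polymatroid Bandits}
\label{sec:bandits}

The model and algorithm below are those of \citet{kveton14polymatroid}.

\subsection{Model}
\label{sec:model}

The weight vectors $\bw_0, \bw_1, \dots$ are i.i.d.\ samples from an unknown distribution on $[0, 1]^L$ with mean $\bar{\bw}$. The entries of a sample may be dependent. We number the items so that $\bar{\bw}(1) \geq \ldots \geq \bar{\bw}(L)$, and denote by $\bx^\ast$ the optimal basis that \eqref{eq:greedy} produces from the ordering $1, \dots, L$. An item $e$ is \emph{optimal} if $\bx^\ast(e) > 0$. We keep the convention of the original analysis that item $1$ is optimal.

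The agent knows $M$ and starts by observing $\bw_0$. In episode $t \geq 1$, it picks a basis $\bx_t$, earns $\langle\bw_t, \bx_t\rangle$, and sees $\bw_t(e)$ for those $e$ where $\bx_t(e) > 0$. Because $\bw_t$ is independent of $\bx_t$, the \emph{expected cumulative regret} equals:
\begin{align}
  R(n) = \E{\sum_{t = 1}^n \langle\bar{\bw}, \bx^\ast - \bx_t\rangle}.
  \label{eq:regret}
\end{align}

\subsection{Algorithm}
\label{sec:algorithm}

Let $T_t(e)$ count the observations of item $e$ by the end of episode $t$, with $T_0(e) = 1$, and let $\hat{\bw}_s(e)$ be the average of the first $s$ of them. In episode $t$, $\opm$ plays $\bx_t = \greedy(M, U_t)$, where:
\begin{align}
  U_t(e) = \hat{\bw}_{T_{t - 1}(e)}(e) + c_{t - 1, T_{t - 1}(e)}, \qquad
  c_{t, s} = \sqrt{\frac{2 \log t}{s}}.
  \label{eq:UCB}
\end{align}
The radius is undefined in the first episode, so we let $U_1$ be any vector determined by $\bw_0$.


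\section{Analysis}
\label{sec:analysis}

We bound the regret of a single episode in Section~\ref{sec:decomposition} and sum over episodes in Section~\ref{sec:upper bounds}. In Section~\ref{sec:discussion}, we compare the results and the proof with the original ones.

\subsection{Regret Decomposition}
\label{sec:decomposition}

We use the same \emph{gaps} as \citet{kveton14polymatroid}, $\Delta_{e, e^\ast} = \bar{\bw}(e^\ast) - \bar{\bw}(e)$. Let $\rho(e)$ be the last optimal item $e^\ast$ with $\Delta_{e, e^\ast} > 0$. When there is none, we set $\rho(e) = 0$ and $\Delta_{e, 0} = \infty$. We abbreviate:
\begin{align}
  \Delta_e = \Delta_{e, \rho(e)}, \qquad
  D = \sum_{e = 1}^L \sum_{e^\ast = 1}^{\rho(e)} \Delta_{e, e^\ast}, \qquad
  g(e) = \Delta_{e, 1} + \bx^\ast(e) \Delta_{L, e}.
  \label{eq:gaps}
\end{align}
Thus $\Delta_e$ is the distance from $\bar{\bw}(e)$ up to the next expected weight of an optimal item. The following lemma shows that an item costs at most $g(e)$ when its confidence interval fails. Otherwise it costs at most the width of the interval, and nothing once the width is below $\Delta_e$.

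\begin{lemma}
\label{lem:rounding}
Let $U \in \realset^L$, $b \in [0, \infty)^L$, and $\bx = \greedy(M, U)$. Let $F$ be the set of items that violate $\bar{\bw}(e) \leq U(e) \leq \bar{\bw}(e) + b(e)$. Then:
\begin{align*}
  \langle\bar{\bw}, \bx^\ast - \bx\rangle \leq
  \sum_{e = 1}^L \bx(e) \, b(e) \, \I{b(e) \geq \Delta_e} + \sum_{e \in F} g(e).
\end{align*}
\end{lemma}
\begin{proof}
Round $U(e)$ down to the nearest expected weight of an optimal item, and call the result $V(e)$. If $U(e)$ is below all of these weights, let $V(e) = \bar{\bw}(L)$. This rounding is a non-decreasing map, so any ordering that sorts $U$ also sorts $V$. Hence $\langle V, \bx\rangle \geq \langle V, \bx^\ast\rangle$ by \eqref{eq:order}, or equivalently:
\begin{align}
  \langle\bar{\bw}, \bx^\ast - \bx\rangle \leq
  \sum_{e = 1}^L \Big[\bx(e) \big(V(e) - \bar{\bw}(e)\big) +
  \bx^\ast(e) \big(\bar{\bw}(e) - V(e)\big)\Big].
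  \label{eq:key}
\end{align}
For $e \in F$, the bracket is at most $g(e)$, since $\bar{\bw}(L) \leq V(e) \leq \bar{\bw}(1)$ and $0 \leq \bx(e) \leq 1$.

Now let $e \notin F$. If $e$ is optimal, then $U(e) \geq \bar{\bw}(e)$ is not rounded below $\bar{\bw}(e)$. So the second term in the bracket is never positive. If the first term is positive, then $V(e)$ exceeds $\bar{\bw}(e)$ and is the expected weight of an optimal item. In this case:
\begin{align*}
  \Delta_e \leq V(e) - \bar{\bw}(e) \leq U(e) - \bar{\bw}(e) \leq b(e).
\end{align*}
So the first term is at most $\bx(e) \, b(e) \, \I{b(e) \geq \Delta_e}$.
\end{proof}

\noindent The costs of failure add up to:
\begin{align}
  \sum_{e = 1}^L g(e) \leq \min \set{L, 2 D}.
  \label{eq:failure cost}
\end{align}
The first bound holds because $g(e) \leq \Delta_{e, 1} + \Delta_{L, e} = \Delta_{L, 1} \leq 1$. For the second, each non-zero $\Delta_{e, 1}$ is the term $(e, 1)$ of $D$, and each non-zero $\bx^\ast(e) \Delta_{L, e}$ is at most the term $(L, e)$ of $D$.

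\subsection{Upper Bounds}
\label{sec:upper bounds}

We begin with the main theorem.

\begin{theorem}[gap-dependent bound]
\label{thm:gap-dependent}
In any polymatroid bandit and for any $n \geq 1$, $\opm$ satisfies:
\begin{align*}
  R(n) \leq \sum_{e = 1}^L \frac{16}{\Delta_e} \log n + 3 \min \set{L, 2 D}.
\end{align*}
\end{theorem}
\begin{proof}
Let $\beta_s = 2 c_{n, s} = \sqrt{8 (\log n) / s}$. In episode $t$, we apply Lemma~\ref{lem:rounding} to $U_t$ and the widths $b_t(e) = \beta_{T_{t - 1}(e)}$. By Hoeffding's inequality, each item belongs to $F$ in at most $3$ episodes in expectation (Lemma~\ref{lem:failures} in the Appendix). Together with \eqref{eq:regret} and \eqref{eq:failure cost}, this gives:
\begin{align}
  R(n) \leq
  \E{\sum_{e = 1}^L \sum_{t = 1}^n \bx_t(e) \, b_t(e) \, \I{b_t(e) \geq \Delta_e}} +
  3 \min \set{L, 2 D}.
  \label{eq:widths}
\end{align}
Fix an item $e$. Its counter grows whenever $\bx_t(e) > 0$, so each value $s$ of $T_{t - 1}(e)$ appears in at most one non-zero term of the inner sum. Moreover, $\bx_t(e) \leq 1$, and $\beta_s \geq \Delta_e$ only when $s \leq m = 8 (\log n) / \Delta_e^2$. Therefore, the inner sum is at most:
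\begin{align*}
  \sum_{1 \leq s \leq m} \beta_s \leq
  \int_0^m \sqrt{\frac{8 \log n}{s}} \, \mathrm{d} s =
  2 \sqrt{8 m \log n} =
  \frac{16}{\Delta_e} \log n.
\end{align*}
Substituting this into \eqref{eq:widths} proves the theorem.
\end{proof}

\begin{theorem}[gap-free bound]
\label{thm:gap-free}
In any polymatroid bandit and for any $n \geq 1$, $\opm$ satisfies:
\begin{align*}
  R(n) \leq \sqrt{32 K L n \log n} + 3 L.
\end{align*}
\end{theorem}
\begin{proof}
Let $\eps > 0$. In \eqref{eq:widths}, we drop the indicator and use $b_t(e) \leq \eps + (b_t(e) - \eps)^+$. The first part contributes $\eps K n$, since $\bx_t(E) = K$. By the same counting as above, the second part contributes at most:
\begin{align*}
  \sum_{s \geq 1} (\beta_s - \eps)^+ \leq
  \int_0^{8 (\log n) / \eps^2} \left(\sqrt{\frac{8 \log n}{s}} - \eps\right) \mathrm{d} s =
  \frac{8}{\eps} \log n
\end{align*}
per item. Hence $R(n) \leq \eps K n + (8 / \eps) L \log n + 3 L$, and the infimum over $\eps$ is the claimed bound.
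\end{proof}

\subsection{Discussion of Theoretical Results}
\label{sec:discussion}

In the notation of \eqref{eq:gaps}, the two bounds of \citet{kveton14polymatroid} read:
\begin{align*}
  R(n) \leq \sum_{e = 1}^L \frac{16}{\Delta_e} \log n + \frac{4}{3} \pi^2 D, \qquad
  R(n) \leq 8 \sqrt{K L n \log n} + \frac{4}{3} \pi^2 L^2.
\end{align*}
Since $6 < \frac{4}{3} \pi^2$ and $\sqrt{32} < 8$, Theorems~\ref{thm:gap-dependent} and \ref{thm:gap-free} imply them on every instance and at every horizon. Fractional bases, tied means, and dependent weights need no separate treatment.

The original proof has three stages. First, it joins $\bx^\ast$ to $\bx_t$ by a chain of $L + 1$ bases, determines the signs of their consecutive differences, and derives the fraction of each item $e^\ast$ that is exchanged for each item $e$. Second, it chooses a sampling threshold for every pair $(e, e^\ast)$ and bounds how often the two UCBs are misordered beyond it, by a union bound over both counters. Third, it merges the thresholds of each item through an inequality on decreasing sequences of gaps. In our proof, the first stage is replaced by \eqref{eq:key}, the second by a tail bound for one item that involves no gap, and the third by an integral. Submodularity is needed only for the correctness of $\greedy$, which the original proof uses as well.

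Rounding is what makes the regret logarithmic. With $U$ in place of $V$, inequality \eqref{eq:key} is the usual optimism argument. It is valid for any feasible set, but it does not give the indicator in \eqref{eq:widths}. Rounding is also the step that fails beyond polymatroids. Suppose that the only feasible sets are $\set{1, 2}$ and $\set{3, 4}$, and that $\bar{\bw} = (0.5, 0.5, 0.4, 0.4)$. Then $U = (0.5, 0.5, 0.7, 0.4)$ prefers the second set, while its rounding $V = (0.5, 0.5, 0.5, 0.4)$ prefers the first.

Finally, the bracket in \eqref{eq:key} equals $(\bx(e) - \bx^\ast(e)) (V(e) - \bar{\bw}(e))$, which is not positive when $\bx^\ast(e) = 1$ and $e \notin F$. So the items with $\bx^\ast(e) = 1$ can be left out of the sum in Theorem~\ref{thm:gap-dependent}. In a matroid, only the suboptimal items remain, and we recover the leading term of \citet{kveton14matroid}.


\section{Related Work}
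\label{sec:related work}

The closest work is that of \citet{kveton14polymatroid}, to whom we owe the problem, the algorithm, the form of the bounds, and the idea of splitting at $\eps$ in Theorem~\ref{thm:gap-free}. We know of no other proof of their gap-dependent bound for general polymatroids. Their exchange extends a bijection between matroid bases of \citet{kveton14matroid}. Later work on matroids analyzes other algorithms, including asymptotically optimal ones \citep{talebi16,nguyen26}, Thompson sampling \citep{wang18}, and a best-of-both-worlds method \citep{chen26}. We do not reprove those results.

Bounding the regret of an optimistic algorithm by a sum of confidence widths is standard, and so is the union bound in Lemma~\ref{lem:failures} \citep{auer02}. Discarding small widths to get logarithmic regret is also a known idea. It appears as \emph{reverse amortization} in combinatorial semi-bandits \citep{wang17} and as \emph{clipping} in reinforcement learning \citep{simchowitz19}. These arguments share a gap among the parts of a solution, so the cutoff shrinks with the size of the solution or the length of the episode. Lemma~\ref{lem:rounding} is a clipped decomposition in this sense. What is new, to our knowledge, is that rounding places the cutoff at the whole gap $\Delta_e$.

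That a greedy solution depends only on the order of the weights is classical \citep{gale68,edmonds70}. In matroid bandits, \citet{tzeng24} combine this fact with a rounding of empirical means and confidence radii to a geometric grid, in order to reduce the running time. Our grid consists of unknown expected weights and exists only in the analysis.


\section{Conclusions}
\label{sec:conclusions}

The regret bounds of $\opm$ follow from the ordinary optimism argument, once it is applied to rounded UCBs. Since Lemma~\ref{lem:rounding} is deterministic and holds for any vector $U$, it is available for any policy that runs $\greedy$ on an index. We have not examined whether it also shortens the analysis of randomized indices, such as those of Thompson sampling.


\appendix

\section{Technical Lemmas}
\label{sec:lemmas}

\begin{lemma}[\citealp{edmonds70}]
\label{lem:greedy}
For any ordering $e_1, \dots, e_L$, the vector $\bx$ in \eqref{eq:greedy} is a basis and satisfies \eqref{eq:order}.
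\end{lemma}
\begin{proof}
We have $\bx \geq 0$ by monotonicity and $\bx(A_i) = f(A_i)$ by telescoping. In particular, $\bx(E) = K$. For $e_i \in X$, submodularity applied to $A_{i - 1}$ and $X \cap A_i$ gives $\bx(e_i) \leq f(X \cap A_i) - f(X \cap A_{i - 1})$. These inequalities add up to $\bx(X) \leq f(X)$, so $\bx$ is a basis. For any basis $\by$, summation by parts and $\bx(E) = \by(E)$ give:
\begin{align*}
  \langle V, \bx - \by\rangle =
  \sum_{i = 1}^{L - 1} \big(V(e_i) - V(e_{i + 1})\big) \big(f(A_i) - \by(A_i)\big).
\end{align*}
When $V$ is sorted as in \eqref{eq:order}, all factors are non-negative.
\end{proof}

\begin{lemma}
\label{lem:failures}
For any item $e$, the expected number of episodes $t \leq n$ that violate
$\bar{\bw}(e) \leq U_t(e) \leq \bar{\bw}(e) + 2 c_{n, T_{t - 1}(e)}$ is at most $3$.
\end{lemma}
\begin{proof}
Whether $e$ is observed in episode $t$ is decided before $\bw_t$ is drawn. So its successive observations, extended by independent draws after episode $n$, are i.i.d.\ in $[0, 1]$ with mean $\bar{\bw}(e)$. For such variables, the inequality of \citet{hoeffding63} states that $\mathbb{P}(\abs{\hat{\bw}_s(e) - \bar{\bw}(e)} > c) \leq 2 \exp[-2 s c^2]$ for all $s \geq 1$ and $c > 0$.

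By \eqref{eq:UCB} and $c_{t - 1, s} \leq c_{n, s}$, a violation in episode $t \geq 3$ implies $\abs{\hat{\bw}_s(e) - \bar{\bw}(e)} > c_{t - 1, s}$ for some $s \in \set{1, \dots, t}$. This has probability at most $2 t (t - 1)^{-4} \leq 3 (t - 1)^{-3}$. We count the first two episodes as violations, and get a total of at most:
\begin{align*}
  2 + 3 \sum_{k = 2}^\infty k^{-3} \leq
  2 + 3 \left(\frac{1}{8} + \int_2^\infty k^{-3} \, \mathrm{d} k\right) =
  \frac{11}{4},
\end{align*}
which is less than $3$.
\end{proof}

\end{document}
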